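# Lehman's Theorem, Treewidth and the Integrality of the Directed Cut LP

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed cut linear programming (LP) formulation of the *directed Steiner tree* problem is integral on series-parallel digraphs. Abdi, Feldmann, Guenin, Könemann and Sanità derived this from Lehman's theorem by passing to *marked digraphs*, in which some arcs have weight fixed at zero. They left the characterization of the integral instances open.

On which minor-closed classes of graphs can the integral marked digraphs be recognized? We show that linear time suffices if the class omits a planar graph, and that the problem is co-NP-complete otherwise. The algorithm covers ordinary digraphs, while the hardness proof uses the arcs of weight zero.

The algorithm rests on a structure theorem: a minimally non-ideal clutter with a balanced separation of small order has a small member or a small cover. This applies to every set covering LP whose constraints are definable in monadic second-order logic. On instances of bounded treewidth, the integrality of such an LP is itself definable and can be tested in linear time. Finally, we construct minimally non-ideal clutters with any prescribed sizes $c,t\ge2$ of a smallest member and a smallest cover.

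## 1 Introduction

Let $D=(V,A)$ be a digraph with a set $R\subseteq V$ of *terminals*, one of which is the *root* $r$. A *Steiner tree* is a minimal set of arcs along which every terminal can reach $r$. A *Steiner cut* is a minimal set of the form $\delta^+(U)$, where $U\subseteq V-\{r\}$ contains a terminal. The directed cut LP minimizes a non-negative weight function over the vectors $x\ge0$ that put at least one unit on each Steiner cut.

Abdi, Feldmann, Guenin, Könemann and Sanità [2] asked when this LP is integral. They studied the question for *marked digraphs* $(D,\Gamma)$, where $\Gamma\subseteq A$ is a set of *active* arcs. The Steiner cuts of $(D,\Gamma)$ are those of $D$ that lie in $\Gamma$. Its Steiner trees are the minimal sets $T\subseteq\Gamma$ for which $T\cup(A-\Gamma)$ contains a Steiner tree of $D$. We call $(D,\Gamma)$ *integral* if every extreme point of

$$\{x\in\mathbb R_+^\Gamma : x(C)\ge1\text{ for every Steiner cut $C$ of }(D,\Gamma)\}\tag{1}$$

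is an integer vector. For a feasible instance, this says that the LP has an integer optimum whenever the inactive arcs have weight zero. Ordinary digraphs are the case $\Gamma=A$.

It is shown in [2] that $(D,\Gamma)$ is integral when its underlying graph has no $K_4$ minor. It is also shown there that marked digraphs encode all set covering problems, which led those authors to recommend sufficient conditions over a characterization. Our main theorem determines the complexity of recognition on every minor-closed class. We write MSO for monadic second-order logic, in which one may quantify over elements and over sets of elements.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider marked digraphs whose underlying graph is in $\mathcal G$.*

- *(i) If $\mathcal G$ omits some planar graph, then integrality is characterized by an MSO sentence and can be tested in linear time.*
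- *(ii) If $\mathcal G$ contains all planar graphs, then testing integrality is co-NP-complete, even for acyclic marked digraphs.*

Part (i) extends to other covering problems. A *clutter* $\mathcal C$ is a family of subsets of a finite ground set $E$, called *members*, none of which contains another. It is *ideal* if

$$Q(\mathcal C)=\{x\in\mathbb R_+^E:x(C)\ge1\text{ for all }C\in\mathcal C\}$$

has no fractional extreme point. Given a finite relational structure $\mathfrak S$ and an MSO formula $\varphi(X)$, let $\mathcal C_\varphi(\mathfrak S)$ be the clutter of minimal sets $X$ satisfying $\varphi$. The *treewidth* of $\mathfrak S$ is that of the graph joining two elements when they occur in a common tuple of a relation. Examples of such clutters are odd cycles, directed cycles, minimal closed neighbourhoods and Steiner cuts. They may have exponentially many members.

**Theorem 2.** *From an MSO formula $\varphi(X)$ and an integer $k$ one can compute an MSO sentence that holds in a structure $\mathfrak S$ of treewidth at most $k$ if and only if $\mathcal C_\varphi(\mathfrak S)$ is ideal. Consequently:*

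- *(a) for fixed $\varphi$ and $k$, idealness can be tested on these structures in linear time;*
- *(b) given $\varphi$, $k$ and an MSO sentence $\theta$, it is decidable whether $\mathcal C_\varphi(\mathfrak S)$ is ideal for every $\mathfrak S$ of treewidth at most $k$ that satisfies $\theta$.*

By (b), the series-parallel theorem belongs to a family of integrality statements that are all settled by one algorithm.

The difficulty is that MSO cannot speak about extreme points with arbitrary denominators. We show that bounded denominators suffice, provided that the clutter and its blocker are both examined (Theorems 6 and 7).

One might hope that denominator two suffices, up to finitely many exceptions. In the generality of Theorem 2 this is false. A *cover* of a clutter is a set meeting all its members, and minimally non-ideal clutters are defined in §2.

**Theorem 3.** *For all integers $c,t\ge2$ there is a minimally non-ideal clutter $\mathcal L_{c,t}$ on $ct-1$ elements whose smallest members are the sets of $c$ consecutive elements in a cyclic order, and whose smallest covers have $t$ elements. For fixed $c$, a single MSO formula defines all these clutters on structures of treewidth two.*

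### 1.1 Related work and outline

The series-parallel theorem goes back to Prodon, Liebling and Gröflin, to Schaffers, and to Goemans; see [2, 13]. Much recent work on the directed cut LP concerns its integrality gap. The gap is polynomially large in general [18] and polylogarithmic on planar digraphs [5].

Ding, Feng and Zang [11] proved that testing idealness is co-NP-complete, and we use their criterion for edge cover polyhedra. The encoding in [2] transfers their result to marked digraphs, but it does not preserve planarity. With only an oracle that tells whether a set contains a member, exponentially many queries are needed [1]. Polytopes of MSO-definable sets have small extended formulations at bounded treewidth [14], but this does not tell us whether a given relaxation is exact.

For packing problems, the strong perfect graph theorem [6] supplies a definable list of obstructions. No such list is known for covering problems. Small minimally non-ideal clutters are catalogued in [19], and infinite families appear in [3, 7, 24]. In particular, Wang [24] gave for each $c\ge3$ an example whose members have size $c$. Mayhew, Pivotto and Royle [21] discuss how little is understood about adding rows to a Lehman matrix to make it minimally non-ideal. Theorem 3 does this for every circulant of order $ct-1$ with $c$ consecutive ones.

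In §2 we recall Lehman's theorem and prove the structure theorem. In §3 we reduce Theorems 1 and 2 to three combinatorial statements, which are proved in §4. Theorem 3 is proved in §5, and §6 lists what remains open.

## 2 Lehman's theorem and clutters of small width

The *blocker* $b(\mathcal C)$ is the clutter of minimal covers of $\mathcal C$. For disjoint $I,J\subseteq E$, the *minor* $\mathcal C\backslash I/J$ has ground set $E-(I\cup J)$. Its members are the minimal sets among $\{C-J:C\in\mathcal C,\ C\cap I=\emptyset\}$.

We use the standard identities $b(b(\mathcal C))=\mathcal C$ and $b(\mathcal C\backslash I/J)=b(\mathcal C)\backslash J/I$. We also use that idealness passes to blockers and to minors [16, 23]. A non-ideal clutter whose proper minors are all ideal is *minimally non-ideal* (mni). The *degenerate projective planes* $\{\{1,\dots,n\},\{0,1\},\dots,\{0,n\}\}$, $n\ge2$, are examples.

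Let $\overline{\mathcal C}$ consist of the smallest members of $\mathcal C$, and let $M(\overline{\mathcal C})$ be the matrix whose rows are their characteristic vectors $\chi_C$.

**Theorem 4** (Lehman [17]). *Let $\mathcal C$ be an mni clutter on $m$ elements that is not a degenerate projective plane, and let $\mathcal T=b(\mathcal C)$. Then $M(\overline{\mathcal C})$ and $M(\overline{\mathcal T})$ are square and non-singular. For some $c,t\ge2$, they have $c$ and $t$ ones, respectively, in every row and column. Moreover $d=ct-m\ge1$, and the smallest members can be labelled so that $|C_i\cap T_i|=d+1$ and $|C_i\cap T_j|=1$ for $i\ne j$.*

We next define a measure of how much two parts of a clutter interact. It is a version of the rectangle cover number from communication complexity.

Let $(E_1,E_2)$ be a partition of $E$. A colouring of the members of $\mathcal C$ is *splicing* if

$$(C\cap E_1)\cup(C'\cap E_2)\text{ contains a member whenever $C$ and $C'$ have the same colour.}$$

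For an integer $K\ge1$, the partition has *order at most $K$* if both $\mathcal C$ and $b(\mathcal C)$ have splicing colourings with at most $K$ colours. The clutter has *width at most $K$* if, for every $F\subseteq E$ with $|F|\ge2$, some partition of order at most $K$ satisfies $|F\cap E_1|,|F\cap E_2|\ge|F|/3$.

**Remark 5.** *If $\mathcal C$ has width at most $K$, then so does each of its minors.*

*Proof.* Restrict a partition of order at most $K$ to the ground set of $\mathcal C\backslash I/J$. Write each member of the minor as $C-J$ with $C\in\mathcal C$ and $C\cap I=\emptyset$, and give it the colour of $C$. If two such sets $C,C'$ have the same colour, then $(C\cap E_1)\cup(C'\cap E_2)$ avoids $I$ and contains a member of $\mathcal C$. After removing $J$ it therefore contains a member of the minor. The same argument applies to $b(\mathcal C)\backslash J/I$. $\square$

The following is our structure theorem. Its first step adapts the use of non-singularity in [2, Lemma 7], with splicing in place of uncrossing.

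**Theorem 6.** *If the clutter $\mathcal C$ of Theorem 4 has width at most $K$, then $\min\{c,t\}\le3K$.*

*Proof.* Take a partition $(E_1,E_2)$ of order at most $K$ with $|E_1|,|E_2|\ge m/3$. Call a set *split* if it meets both parts.

**Claim.** *At most $Kc$ members of $\overline{\mathcal C}$, and at most $Kt$ members of $\overline{\mathcal T}$, are split.*

*Proof.* Let $C,C'\in\overline{\mathcal C}$ have the same colour, and put

$$X=(C\cap E_1)\cup(C'\cap E_2),\qquad X'=(C'\cap E_1)\cup(C\cap E_2).$$

Both sets contain members, and $\chi_X+\chi_{X'}=\chi_C+\chi_{C'}$. Hence both have size $c$ and belong to $\overline{\mathcal C}$. The rows of $M(\overline{\mathcal C})$ are independent, so $X\in\{C,C'\}$. Thus $C$ and $C'$ agree on $E_1$ or on $E_2$.

View each split member of $\overline{\mathcal C}$ of a given colour as an edge joining its trace on $E_1$ to its trace on $E_2$. These are pairwise intersecting edges of a bipartite graph, so they have a common end. The corresponding members therefore share an element, and an element lies in only $c$ members of $\overline{\mathcal C}$. The argument for $\overline{\mathcal T}$ is the same. $\diamond$

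By counting incidences, each $E_i$ meets at least $|E_i|$ members of $\overline{\mathcal C}$ and at least $|E_i|$ members of $\overline{\mathcal T}$.

Suppose some member of $\overline{\mathcal C}$ lies inside $E_2$. Then all covers meet $E_2$, so every member of $\overline{\mathcal T}$ meeting $E_1$ is split, and $|E_1|\le Kt$. Otherwise every member of $\overline{\mathcal C}$ meeting $E_2$ is split, and $|E_2|\le Kc$.

Write $\mu=\min\{c,t\}$ and $\nu=\max\{c,t\}$. In both cases $m\le3K\nu$. As $d+1=|C_1\cap T_1|\le\mu$, we also have $m=\mu\nu-d>(\mu-1)\nu$. Hence $\mu\le3K$. $\square$

For $c\ge2$, call a clutter a *$c$-obstruction* if

- (O1) every member has at least $c$ elements, and
- (O2) there is an element $e$, lying in a member of size $c$, such that every cover containing $e$ meets some member of size $c$ at least twice.

**Theorem 7.** *A clutter $\mathcal C$ of width at most $K$ is ideal if and only if no minor of $\mathcal C$ or of $b(\mathcal C)$ is a $c$-obstruction with $2\le c\le3K$.*

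*Proof.* For necessity it is enough to show that a $c$-obstruction is non-ideal. By (O1), the point $\frac1c\mathbf 1$ is in its polyhedron. If the clutter were ideal, we could write

$$\tfrac1c\mathbf 1=\sum_T\lambda_T\chi_T+y,$$

where the sets $T$ are covers, the $\lambda_T$ are positive with sum one, and $y\ge0$. Summing over a member $C$ of size $c$ gives $y(C)=0$ and $|T\cap C|=1$ for all these $T$. For the element $e$ of (O2) we get $y_e=0$, so one of these covers contains $e$. This contradicts (O2).

Conversely, let $\mathcal C'$ be an mni minor of $\mathcal C$. If $\mathcal C'$ is a degenerate projective plane, then it is a 2-obstruction with $e=0$, because $\{0\}$ is not a cover.

Otherwise Remark 5 and Theorem 6 apply. Passing to blockers if necessary, we may assume that the smallest members of $\mathcal C'$ have size $c\le3K$. The only solution of $M(\overline{\mathcal C'})x=\mathbf 1$ is $\frac1c\mathbf 1$. So no set meets each of these members exactly once (this is property (F4) of [2]), and $\mathcal C'$ is a $c$-obstruction. $\square$

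**Corollary 8.** *From $\varphi(X)$ and $K$ one can compute an MSO sentence that, whenever $\mathcal C_\varphi(\mathfrak S)$ has width at most $K$, holds in $\mathfrak S$ if and only if $\mathcal C_\varphi(\mathfrak S)$ is ideal.*

*Proof.* Let $E$ be the universe and let $\mathcal C=\mathcal C_\varphi(\mathfrak S)$. The formulas

$$\mathrm{mem}(X):=\exists Y\,(Y\subseteq X\wedge\varphi(Y)),\qquad \mathrm{cov}(X):=\neg\,\mathrm{mem}(E-X)$$

say that $X$ contains a member and that $X$ is a cover. A set $X\subseteq E-(I\cup J)$ contains a member of $\mathcal C\backslash I/J$ exactly when $\mathrm{mem}(X\cup J)$ holds. It is a cover of that minor exactly when $\mathrm{cov}(X\cup I)$ holds.

For fixed $c$, the conditions $|X|<c$, $|X|=c$ and $|X\cap Y|\ge2$ are first-order. Thus an MSO sentence expresses that $\mathcal C\backslash I/J$ satisfies (O1) and (O2) for some disjoint $I,J$. Interchanging $\mathrm{mem}$ and $\mathrm{cov}$ gives the corresponding sentence for $b(\mathcal C)$. By Theorem 7, the conjunction of the negations of these sentences, over $2\le c\le3K$, is as required. $\square$

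## 3 A restatement of the main theorems

The Steiner cuts of a marked digraph form a clutter over $\Gamma$, and its blocker is the clutter of Steiner trees [2, Proposition 5]. The marked digraph is integral precisely when these clutters are ideal. In §4 we prove the following.

**Theorem 9.**

- *(i′) If the underlying graph of $D$ has treewidth at most $k$, where $k\ge1$, then the clutter of Steiner cuts of $(D,\Gamma)$ has width at most $(2k+3)^{k+1}$.*
- *(ii′) It is NP-hard to decide whether a planar acyclic marked digraph has a non-ideal clutter of Steiner cuts.*
- *(iii′) From $\varphi(X)$ and $k$ one can compute $K$ such that $\mathcal C_\varphi(\mathfrak S)$ has width at most $K$ for every structure $\mathfrak S$ of treewidth at most $k$.*

Part (i′) and Theorem 7 give an explicit characterization. A marked digraph of treewidth at most $k$ is integral if and only if neither its Steiner cuts nor its Steiner trees have a $c$-obstruction minor with $c\le3(2k+3)^{k+1}$.

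The algorithms come from the following well-known result.

**Theorem 10** (Courcelle [8], with Bodlaender [4]; see [9]). *For a fixed MSO sentence $\psi$ and fixed $k$, one can test in linear time whether a structure of treewidth at most $k$ satisfies $\psi$. Given $\psi$ and $k$, it is decidable whether some finite structure of treewidth at most $k$ satisfies $\psi$.*

*Proof of Theorem 2.* Corollary 8 and (iii′) provide the sentence, say $\psi$. For (a), apply the first part of Theorem 10 to $\psi$. For (b), apply the second part to $\theta\wedge\neg\psi$. $\square$

*Proof of Theorem 1.* **(i)** A minor-closed class that omits a planar graph has treewidth bounded by some $k\ge2$ [22]. Encode $(D,\Gamma)$ as a structure on $V\cup A$, with tail and head relations and with predicates for $\Gamma$, $R$ and $\{r\}$. This structure has treewidth at most $k$.

The Steiner cuts are the minimal sets $X\subseteq\Gamma$ that contain $\delta^+(U)$ for some $U\subseteq V-\{r\}$ meeting $R$, and this is an MSO condition. The elements outside $\Gamma$ lie in no member and do not affect idealness. Now apply (i′), Corollary 8 and Theorem 10.

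**(ii)** Hardness is (ii′). Non-integrality is certified by a fractional extreme point of (1), together with $|\Gamma|$ linearly independent constraints that are tight at it. The point has polynomial size, and its feasibility is checked by minimum cut computations. $\square$

## 4 A proof of the restatement

### 4.1 Parts (i′) and (iii′)

Both parts use a standard way of splitting a tree.

**Remark 11.** *Let each element of a finite set $E$ be assigned to a node of a tree, and let $F\subseteq E$ with $|F|\ge2$. There are a node $z$ and a partition $(E_1,E_2)$ of $E$ with $|F\cap E_1|,|F\cap E_2|\ge|F|/3$ such that elements assigned to the same component of the tree minus $z$ lie in the same part.*

*Proof.* Choose $z$ so that each component receives at most half of $F$. Form one block for each component, and one singleton block for each element assigned to $z$. Every block contains at most half of $F$. If some block contains at least a third of $F$, take it as $E_1$. Otherwise add blocks to $E_1$ until it first contains at least a third of $F$. It then contains less than two thirds. $\square$

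*Proof of Theorem 9, part (i′).* Take a tree decomposition of width at most $k$, and assign each arc to a node whose bag contains its ends. Given $F\subseteq\Gamma$ with $|F|\ge2$, Remark 11 yields a node $z$ and a partition $(A_1,A_2)$ of $A$.

Let $S$ be the bag of $z$ together with $r$. No vertex outside $S$ is incident with arcs of both parts. So we can write $V=V_1\cup V_2$, where $V_1\cap V_2=S$ and the arcs of $A_i$ have both ends in $V_i$. We bound the order of $(\Gamma\cap A_1,\Gamma\cap A_2)$.

**Claim 1.** *The Steiner cuts have a splicing colouring with at most $2^{k+2}$ colours.*

*Proof.* For each Steiner cut $C$, choose $U\subseteq V-\{r\}$ and $i\in\{1,2\}$ such that $C=\delta^+(U)$ and $U\cap V_i$ contains a terminal. Give $C$ the colour $(U\cap S,i)$.

Let $C=\delta^+(U)$ and $C'=\delta^+(U')$ have the same colour. Then $W=(U\cap V_1)\cup(U'\cap V_2)$ contains a terminal and avoids $r$. Moreover $\delta^+(W)=(C\cap A_1)\cup(C'\cap A_2)$, so this set contains a Steiner cut. $\diamond$

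**Claim 2.** *The Steiner trees have a splicing colouring with at most $(2k+3)^{k+1}$ colours.*

*Proof.* For each Steiner tree $T$ of $(D,\Gamma)$, choose a Steiner tree $\widehat T\subseteq T\cup(A-\Gamma)$ of $D$. If $v\in S-\{r\}$ lies on $\widehat T$, let $\sigma(v)$ be the next vertex of $S$ on its path to $r$. The subpath from $v$ to $\sigma(v)$ lies within $A_1$ or within $A_2$.

The colour of $T$ records, for each $v\in S-\{r\}$, either that $v$ is not on $\widehat T$, or the vertex $\sigma(v)$ and the side of this subpath. There are at most $2k+3$ possibilities for each of at most $k+1$ vertices.

Let $T,T'$ have the same colour, and put $Y=(\widehat T\cap A_1)\cup(\widehat T'\cap A_2)$. The two trees contain the same vertices of $S$. For each such vertex $v\ne r$, the set $Y$ contains a dipath from $v$ to $\sigma(v)$. Hence all these vertices reach $r$ in $Y$, including the terminals in $S$.

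A terminal in $V_1-S$ reaches one of these vertices along $\widehat T\cap A_1$, and a terminal in $V_2-S$ does so along $\widehat T'\cap A_2$. Thus $(T\cap A_1)\cup(T'\cap A_2)$ contains a Steiner tree of $(D,\Gamma)$. $\diamond$

Since $2^{k+2}\le(2k+3)^{k+1}$, the two claims prove (i′). $\square$

For (iii′) we use the composition theorem for MSO; see [9, 20]. Fix a vocabulary and integers $q,k$. Consider a structure together with a subset $X$ and a tuple $\bar s$ of at most $k+1$ elements. Its *type* is the set of MSO formulas of quantifier rank at most $q$ that it satisfies. The number of types has a computable bound.

Suppose the universe of $\mathfrak S$ is $U_1\cup U_2$, every tuple of every relation lies in $U_1$ or in $U_2$, and $\bar s$ lists $U_1\cap U_2$. The composition theorem says that the type of $(\mathfrak S,X,\bar s)$ is determined by the types of $(\mathfrak S[U_i],X\cap U_i,\bar s)$ for $i=1,2$.

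*Proof of Theorem 9, part (iii′).* Let $q$ bound the quantifier ranks of the formulas $\mathrm{mem}$ and $\mathrm{cov}$ from Corollary 8. In a tree decomposition of width at most $k$, assign each element to a node whose bag contains it.

Given $F$, take $z$ and $(E_1,E_2)$ from Remark 11. Let $S$ be the bag of $z$, listed as $\bar s$, and put $U_i=E_i\cup S$. Two elements outside $S$ that share a bag lie in the same part, so the composition theorem applies.

Colour each set $X$ by the type of $(\mathfrak S[U_1],X\cap U_1,\bar s)$. Sets $X,X'$ of the same colour agree on $S$. Therefore $Y=(X\cap E_1)\cup(X'\cap E_2)$ agrees with $X$ on $U_1$ and with $X'$ on $U_2$. It follows that $Y$ and $X'$ have the same type in $\mathfrak S$.

In particular, if $X'$ contains a member then so does $Y$, and if $X'$ is a cover then so is $Y$. The colouring is thus splicing for both the clutter and its blocker. $\square$

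### 4.2 Part (ii′)

For a graph $H$ without isolated vertices, let

$$Q_H=\{x\in\mathbb R_+^{E(H)}:x(\delta(v))\ge1\text{ for all }v\in V(H)\}.$$

Call an odd cycle $Z$ of $H$ *free* if $H-V(Z)$ has no isolated vertex. We include a proof of the following known criterion.

**Lemma 12** (Ding, Feng and Zang [11]). *The polyhedron $Q_H$ has a fractional extreme point if and only if $H$ has a free odd cycle.*

*Proof.* Let $Z$ be free. Consider the face of $Q_H$ on which $x$ vanishes at all edges outside $Z$ that meet $V(Z)$. It contains the point that is $\frac12$ on $E(Z)$ and $1$ on the edges of $H-V(Z)$. Its integer points all satisfy $x(E(Z))\ge(|E(Z)|+1)/2$. So the face is not integral.

Conversely, let $x$ be a fractional extreme point, let $F$ be its set of fractional edges, and let $W$ be the set of tight vertices incident with $F$. The equations at $W$ determine $x$ on $F$, so $|W|\ge|F|$. Every vertex of $W$ meets at least two edges of $F$. Hence $F$ is a disjoint union of cycles on $W$, and these are odd because $x$ is extreme.

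Let $Z$ be one of the cycles. By tightness, all other edges at $V(Z)$ have value zero. Every vertex outside $Z$ meets a positive edge, so $Z$ is free. $\square$

In the encoding of [2], every active arc ends at the root. We keep planarity by using a local root in each face.

**Lemma 13.** *Let $H$ be a connected plane graph with at least one edge, in which every edge has an end of degree two. One can construct in polynomial time a planar acyclic marked digraph whose polyhedron (1) is $Q_H$.*

*Proof.* Order the faces $f_1,\dots,f_n$ so that each $f_i$ with $i\ge2$ shares an edge with an earlier face. Let $u_i$ be an end of degree two of such an edge. Then both edges at $u_i$ border a face earlier than $f_i$.

Place a new vertex $\rho_i$ in each face $f_i$ and a new vertex $v_e$ on each edge $e$. The root is $\rho_1$, and the other terminals are the vertices of $H$. Add the following arcs:

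- for each edge $e=uu'$, inactive arcs from $u$ and $u'$ to $v_e$;
- for each edge $e$, an active arc, also named $e$, from $v_e$ to the vertex $\rho_i$ of the earliest face bordering $e$;
- for each $i\ge2$, an inactive arc from $\rho_i$ to $u_i$.

The digraph is planar. On a dipath leaving $\rho_i$, the next face vertex has a smaller index. Every directed cycle would contain a face vertex, so the digraph is acyclic.

If a set $X$ of active arcs, together with the inactive arcs, connects every terminal to the root, then $X$ contains an edge at every vertex of $H$. Conversely, let $X$ be an edge cover of $H$. Each $\rho_i$ with $i\ge2$ reaches an earlier face vertex through $u_i$, and hence reaches $\rho_1$. Every vertex of $H$ reaches some $\rho_i$.

Thus the Steiner trees are the minimal edge covers. Taking blockers, the Steiner cuts are the minimal sets of the form $\delta(v)$. $\square$

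It remains to show that free odd cycles are hard to find in such graphs. The proof passes through a planar form of the path problem with forbidden pairs [12]. Threading one curve through a planar formula is a familiar device, used for instance in [15].

**Lemma 14.** *It is NP-hard to decide whether a graph $H$ as in Lemma 13 has a free odd cycle.*

*Proof.* Satisfiability is NP-complete under the following restrictions [10]. Each clause has two or three variables. Each variable occurs in at most three clauses and occurs with both signs. The variable–clause incidence graph $B$ is planar.

Draw $B$ in the plane. Choose a simple closed curve $\gamma$ through all its vertices that otherwise meets $B$ in polynomially many transversal crossings, such that

- at a variable, the positive edges leave on one side of $\gamma$ and the negative edges on the other;
- at a clause, at least one edge leaves on each side.

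To find $\gamma$, take a straight-line drawing and a simple polygon with linearly many sides that passes through all vertices and is otherwise in general position. A vertex has degree at most three, so any division of its edges into two non-empty groups is given by two of the angles at the vertex. Within a small disc, reroute the polygon so that it enters and leaves through these angles. This adds a bounded number of crossings per vertex.

The vertices of $B$ and the crossings are called *sites*. They divide the edges of $B$ into pieces, called *links*. Replace each site by a gadget with an entry $s$ and an exit $s'$ on $\gamma$, as follows.

- At a variable, a crossing or a clause of size two, use the paths $s\,p\,s'$ and $s\,q\,s'$. The links on one side of $\gamma$ are attached to the *port* $p$, and those on the other side to the port $q$.
- At a clause of size three, use the paths
$$s\,p\,s',\qquad s\,a\,o\,b\,s',\qquad s\,q_1\,o\,q_2\,s',$$
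drawn side by side in this order, the last two sharing $o$. Attach the single link on one side to the port $p$, and the two links on the other side to the ports $q_1$ and $q_2$. Add a new link $ab$ in the face between the first two paths.

Join the exit of each gadget to the entry of the next by a path along $\gamma$ of length one or two, so that these lengths have odd sum. Let $G$ be the resulting graph, without the links. Together with the links it is drawn without crossings.

Each gadget is bipartite, with $s$ and $s'$ in the same class. So the odd cycles of $G$ are exactly the cycles that pass through every gadget from entry to exit. Call an odd cycle *admissible* if it does not contain both ends of any link.

**Claim 1.** *$G$ has an admissible odd cycle if and only if the formula is satisfiable.*

*Proof.* Given an admissible cycle, set each variable so that the literal whose port is used is false. In every clause gadget the cycle uses a port, since it cannot use both $a$ and $b$.

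Follow the corresponding edge of $B$ from this port towards its variable. The other end of the first link is unused. If that end belongs to a crossing, then the opposite port of the crossing is used, and we repeat. We arrive at an unused port of the variable, so the clause has a true literal.

Conversely, take a satisfying assignment. At each variable use the port of the false literal. At each clause use exactly one port, belonging to a true literal. For a clause of size three, this is done by one of the paths $s\,p\,s'$, $s\,q_1\,o\,b\,s'$ and $s\,a\,o\,q_2\,s'$.

Each edge of $B$ now has an end whose port is unused. At all crossings on that edge, use the port facing this end. The resulting cycle is admissible. $\diamond$

Obtain $H$ by replacing each edge of $G$ by a path of length three, and each link by two new *twin* vertices, each adjacent to both ends of the link. Then $H$ is connected and plane, and each of its edges has an end of degree two.

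**Claim 2.** *$H$ has a free odd cycle if and only if $G$ has an admissible odd cycle.*

*Proof.* Let $Z$ be a free odd cycle. If $Z$ contained both ends of a link, it would have to contain both twins, and so it would be a cycle of length four. Hence $Z$ does not contain both ends of any link. It therefore contains no twin, and it is a subdivision of an admissible odd cycle.

Conversely, let $Z$ be the subdivision of an admissible odd cycle. The subdividing vertices outside $Z$ come in adjacent pairs. A vertex of $G$ outside $Z$ has all its subdividing neighbours outside $Z$. Each twin has a neighbour outside $Z$ by admissibility. So $Z$ is free. $\diamond$

The construction takes polynomial time, and the two claims prove the lemma. $\square$

*Proof of Theorem 9, part (ii′).* Combine Lemmas 12, 13 and 14. $\square$

## 5 Minimally non-ideal clutters of small width

Fix $c,t\ge2$, put $m=ct-1$, and take $\mathbb Z_m$ as the ground set. For $j\in\mathbb Z_m$ let

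$$T_j=\{j,j+1,\dots,j+t-1\},\qquad C_j=\{j,j-t,\dots,j-(c-1)t\}.$$

Cyclically consecutive elements of $C_j$ are $t$ apart, except for $j$ and $j+t-1$. Therefore

$$|C_j\cap T_j|=2,\qquad |C_i\cap T_j|=1\quad(i\ne j).\tag{2}$$

The matrix of these intersection numbers is non-singular, so the vectors $\chi_{C_j}$ form a basis of $\mathbb R^m$.

Define $\mathcal L=\mathcal L_{c,t}$ to be the clutter of minimal sets among

- the sets $C_j$ that avoid $0$, and
- the sets that contain $0$ and meet every $T_j$.

Each $T_j$ is a cover of $\mathcal L$. A set meets every $T_j$ exactly when it is non-empty and all its cyclic gaps are at most $t$. Such a set has at least $c$ elements, with equality only for the sets $C_j$. Thus the smallest members of $\mathcal L$ are the $m$ sets $C_j$. Since $t$ is invertible modulo $m$, they are the sets of $c$ consecutive elements in the cyclic order $0,t,2t,\dots$.

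Let $P$ be the set of vectors that dominate a convex combination of characteristic vectors of covers of $\mathcal L$.

**Lemma 15.** *If $x\in Q(\mathcal L)$ has a coordinate equal to $0$ or $1$, then $x\in P$.*

*Proof.* Lowering coordinates to $1$ if necessary, we may assume $x\le\mathbf 1$. Put

$$\alpha_j=x(C_j)-1\ge0,\qquad \kappa=\frac1c\Big(\sum_j\alpha_j-1\Big).$$

Then

$$x+\kappa\mathbf 1=\sum_j\alpha_j\chi_{T_j},\tag{3}$$

because by (2) the two sides have the same sum over every $C_i$. If $\kappa<0$, then (3) expresses $x$ as a convex combination of the $\chi_{T_j}$ and $\frac1c\mathbf 1$, the latter with positive coefficient $-c\kappa$. All coordinates would then lie strictly between $0$ and $1$. Hence $\kappa\ge0$.

For a set $W\ni0$, define

$$h(W)=x(W)+\sum_{j:\,T_j\cap W=\emptyset}\alpha_j.$$

**Claim 1.** *$h(W)\ge1$ for every $W\ni0$.*

*Proof.* List $W$ as $0=w_0<\dots<w_{n-1}$, and put $w_n=m$. Let $g(p,q)$ be the sum of $\alpha_j$ over those $T_j$ that contain all of $p,p+1,\dots,q$. A set $T_j$ with $\ell\ge1$ elements of $W$ contains exactly $\ell-1$ of the intervals $[w_{i-1},w_i]$. So (3) gives

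$$h(W)=\sum_j\alpha_j\max\{1,|W\cap T_j|\}-n\kappa=1+(c-n)\kappa+\sum_{i=1}^n g(w_{i-1},w_i).$$

This proves the claim when $n\le c$.

Suppose $n>c$. We have $g(p,q)=0$ when $q-p\ge t$, and $g$ does not increase when its interval is enlarged. Thus $h$ does not increase if we move one end of a gap longer than $t$ so that the gap becomes exactly $t$.

First, for $i=1,\dots,n-1$ in turn, replace $w_i$ by $\min\{w_i,w_{i-1}+t\}$. Now only the last gap can exceed $t$. Next, for $i=n-1,\dots,1$ in turn, replace $w_i$ by $\max\{w_i,w_{i+1}-t\}$. Now only the first gap can exceed $t$. If it did, then all of $w_1,\dots,w_{n-1}$ moved in the second pass, so all other gaps equal $t$. That would give $m>nt$, which is false.

The final set $W'$ therefore contains $0$ and meets every $T_j$. It contains a member of $\mathcal L$, and $h(W)\ge h(W')=x(W')\ge1$. $\diamond$

**Claim 2.** *There are numbers $0\le\lambda_j\le\alpha_j$, with $\lambda_j=0$ whenever $0\in T_j$, such that $\sum_j\lambda_j=1-x_0$ and $\sum_j\lambda_j\chi_{T_j}\le x$.*

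*Proof.* Maximize $\sum_j\lambda_j$ subject to the other conditions. The dual program is

$$\min\Big\{\sum_{p\ne0}x_pu_p+\sum_{j:\,0\notin T_j}\alpha_jv_j\ :\ u(T_j)+v_j\ge1\text{ whenever }0\notin T_j,\ \ u,v\ge0\Big\}.$$

The sets $T_j$ avoiding $0$ are intervals of $1,\dots,m-1$. So the constraint matrix is totally unimodular, and the dual has a $0,1$ optimum $(u,v)$.

Let $W$ consist of $0$ and the support of $u$. The dual value is at least $h(W)-x_0\ge1-x_0$. Scaling down a primal optimum proves the claim. $\diamond$

Put $y=x-\sum_j\lambda_j\chi_{T_j}\ge0$. If $x_0=0$, then Claim 2 already shows that $x\in P$. Otherwise note that $y_0=x_0$ and, by (2),

$$y(C_i)=1+\alpha_i-(1-x_0)-\lambda_i\ge x_0\qquad\text{for all }i.$$

The sets $C_i$ avoiding $0$ are intervals of the sequence $t,2t,\dots,(m-1)t$. By total unimodularity, $y/x_0$ dominates a convex combination of sets that contain $0$ and meet all these intervals. Such sets are covers of $\mathcal L$, so $y/x_0\in P$. Hence $x=x_0(y/x_0)+\sum_j\lambda_j\chi_{T_j}$ is a convex combination of points of $P$. $\square$

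*Proof of Theorem 3.* An element lies in $c$ of the $m$ sets $C_j$. So every cover has at least $\lceil m/c\rceil=t$ elements, and the $T_j$ attain this bound. The point $\frac1c\mathbf 1\in Q(\mathcal L)$ has coordinate sum less than $t$. Thus $\mathcal L$ is non-ideal.

Let $e$ be an element. A point of $Q(\mathcal L/e)$ extends to a point of $Q(\mathcal L)$ by setting $x_e=0$. By Lemma 15 it dominates a convex combination of covers avoiding $e$, and these are covers of $\mathcal L/e$. Similarly, a point of $Q(\mathcal L\backslash e)$ extends by setting $x_e=1$. It dominates a convex combination of sets $T-\{e\}$ with $T$ a cover of $\mathcal L$, and these are covers of $\mathcal L\backslash e$. Both minors are therefore ideal, and $\mathcal L$ is mni.

For definability, take the directed cycle $0,t,2t,\dots$ with the vertex $0$ marked. It has treewidth two. The $C_j$ are the sets of $c$ consecutive vertices. Since $ct\equiv1\pmod m$, the $T_j$ are the sets whose successive vertices on the cycle are $c$ steps apart, except for exactly one gap of $c-1$ steps. For fixed $c$ both descriptions are first-order, so the definition of $\mathcal L_{c,t}$ is an MSO formula that does not depend on $t$. $\square$

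## 6 Concluding remarks

The bound on $\min\{c,t\}$ for Steiner cuts must grow with the treewidth. The encoding of [2, Proposition 12] represents $\mathcal L_{c,c}$ by a marked digraph in which $c^2-1$ vertices meet every arc, so its treewidth is at most $c^2-1$. For treewidth $k\ge3$, the largest value of $\min\{c,t\}$ over mni clutters of Steiner cuts therefore lies between $\lfloor\sqrt{k+1}\rfloor$ and $3(2k+3)^{k+1}$. We do not know whether it is polynomial in $k$. The constants in our algorithms are also very large.

Theorem 1(ii) depends on inactive arcs, and we have not determined the complexity of recognizing integral planar digraphs with $\Gamma=A$. Nor do we know whether Theorem 2 holds with total dual integrality in place of idealness. Our method would need an analogue of Lehman's theorem for that property.
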